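\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{observation}{Observation}
\newcommand{\pref}{\succ}

\begin{document}

\title{Eliciting a Stable Fork: \\ Two Questions per Agent Suffice \\ for Two Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Eliciting a Stable Fork}
\institute{}
\maketitle

\begin{abstract}
In democratic forking, $n$ agents are divided among alternatives. Each agent strictly ranks the pairs of an alternative and a community size, and prefers larger communities. We ask how much of these rankings must be revealed in order to find a stable assignment.
For two alternatives, two simultaneous rounds suffice, with every agent reporting one integer between $1$ and $n+1$ per round. The communication used is within a factor $2+o(1)$ of the best deterministic protocol with any number of rounds.
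With a single round, deterministic protocols need $\Theta(n^2)$ bits in total, whereas randomized ballots of $O(\log^3 n)$ bits each succeed with probability at least $1-1/n$.
For any fixed number of alternatives greater than two, $\Theta(n^2)$ bits are needed, even with randomization, unlimited interaction, and a promise that exactly one assignment is stable.
\end{abstract}

\section{Introduction}

When a community disagrees, part of it may break away. Whether a member joins the breakaway usually depends on how many others do, since a currency, a party or a software project is worth more with more participants. Abramowitz, Elkind, Grossi, Shapiro and Talmon~\cite{forking} model this by letting each of $n$ agents rank the pairs of an alternative and a community size. They show that for two alternatives there is always a \emph{stable} assignment, from which no group wants to move.

The ballots in this model are long. An ordinary vote between two alternatives takes one bit, but a forking preference takes about $2n$ bits, so the burden on each member grows with the community. Abramowitz et al.\ therefore propose to elicit preferences iteratively, by repeatedly asking agents how much company they would need in order to leave. On general profiles this can take $n$ rounds and $n(n+1)/2$ answers. How much do the agents really have to reveal, and how often must they be consulted?

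For two alternatives it is enough to consult them twice. First, each agent states how large side $B$ of a fork has to be for her to choose it, and the agents are lined up by their answers. Second, each agent considers the fork in which everyone ahead of her is at $B$ and everyone behind her is at $A$. She takes the side she prefers, and states how large a community on the other side would have to be to attract her instead. Thus the agents are asked about different forks, and typically not about the one that is adopted. Nevertheless, their answers always prove that some particular assignment is stable.

We also show that this result marks a boundary in three directions. The amount of communication is optimal up to a factor of about two. Dropping the second round makes the cost quadratic, unless the ballots are randomized. Adding a third alternative makes the cost quadratic even with randomization.

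\subsubsection*{Related Work}
Our question connects the study of group formation with that of communication in social choice.

\subsubsection*{Forking and group formation}
The closest work is~\cite{forking}. Besides the iterative procedure, it identifies a restricted domain, the non-critically-interleaving preferences, on which one bit and one integer per agent are enough. It gives no lower bounds on elicitation. Smaus~\cite{smaus} formalizes its existence theorem in Isabelle/HOL and adds results on uniqueness. The model is a relative of group formation games with positive externalities~\cite{konishi} and of group activity selection with increasing preferences~\cite{darmann}. We know of no earlier analysis of the communication needed to find stable assignments in these settings. The first of our two questions asks for a threshold in the sense of Granovetter~\cite{granovetter}. Such thresholds describe the moves of single agents, but not those of groups.

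\subsubsection*{Elicitation and communication}
Conitzer and Sandholm~\cite{conitzer} study the communication complexity of voting rules, and Segal~\cite{segal} that of general social choice rules. An assignment that is stable however the reports are completed is analogous to a necessary winner~\cite{konczak}. Dobzinski, Nisan and Oren~\cite{dobzinski} show that a little interaction can save much communication in allocation problems. Gonczarowski, Nisan, Ostrovsky and Rosenbaum~\cite{marriage} use set disjointness to prove that finding or verifying a stable marriage takes quadratic communication. We follow their method for three alternatives, with a construction specific to forking.

\subsubsection*{Anonymous games}
A forking problem is an anonymous game. Goldberg and Turchetta~\cite{goldberg} prove that an exact mixed equilibrium of a two-strategy anonymous game can require $\Omega(n^2)$ payoff queries. Their instances contain players who seek to be in the minority, which forking preferences exclude. Our lower bounds allow arbitrary questions about an agent's preferences.

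\subsubsection*{Outline and Contributions}
Section~\ref{sec:model} sets out the model. Section~\ref{sec:partial} gives a condition under which partial reports prove some assignment stable, and Sections~\ref{sec:two} and~\ref{sec:one} apply it. Section~\ref{sec:three} treats three or more alternatives, and Section~\ref{sec:conclusions} lists open problems. Throughout, preferences are strict and monotonic, and agents answer truthfully. Our results are these:
\begin{itemize}
\item For two alternatives, a deterministic two-round protocol finds a stable assignment from $2\lceil\log_2(n+1)\rceil$ bits per agent (Theorem~\ref{thm:two}). Every protocol that never errs, and answers with probability at least $1/2$, needs $n\log_2 n-O(n)$ bits in total (Theorem~\ref{thm:nlogn}).
\item For two alternatives, if agents may be questioned one after another, then two integers per agent yield the very assignment chosen in~\cite{forking}, and three decide whether it is the only stable one (Proposition~\ref{prop:extreme}).
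\item For two alternatives and one round, deterministic protocols need at least $n^2/4$ bits in total (Theorem~\ref{thm:onedet}). Randomized ballots of $O(\log^3 n)$ bits give a protocol that never errs and gives up with probability at most $1/n$ (Theorem~\ref{thm:onerand}).
\item For every fixed number $m\ge 3$ of alternatives, finding a stable assignment takes $\Theta(n^2)$ bits, even if errors are allowed and the stable assignment is promised to exist and be unique (Theorem~\ref{thm:three}).
\end{itemize}

\section{Formal Model}\label{sec:model}

\subsubsection*{Setting}
We use the model of~\cite{forking}. There are $n$ agents $V=\{v_1,\dots,v_n\}$ and $m$ alternatives. In Sections~\ref{sec:partial}--\ref{sec:one} we have $m=2$, and the alternatives are $A$ and $B$. We write $[n]=\{1,\dots,n\}$.

\subsubsection*{Agent Preferences}
The pair $(S,k)$, with $k\in[n]$, stands for being one of $k$ agents at alternative $S$. Agent $v$ has a strict total order $\pref_v$ on these pairs. It is \emph{monotonic}: $(S,k)\pref_v(S,k')$ whenever $k>k'$. A \emph{profile} specifies one such order for each agent. A monotonic order is determined by the sequence of alternatives that appear in it, so it can be written down in $mn\lceil\log_2 m\rceil$ bits.

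\subsubsection*{Assignments}
An \emph{assignment} $f$ maps each agent to an alternative, and \emph{community $S$} is $f^{-1}(S)$. An agent evaluates $f$ by her alternative and the size of her community. The assignment is \emph{stable} if there is no $f'\neq f$ that is strictly preferred by every agent $v$ with $f'(v)\ne f(v)$.

A \emph{profitable move to $S$} is a nonempty set $T$ of agents outside community $S$ who all prefer $(S,|f^{-1}(S)|+|T|)$ to their present pair. The following is noted in~\cite{forking}.

\begin{observation}\label{obs:move}
An assignment is stable if and only if it admits no profitable move.
\end{observation}
\begin{proof}
A profitable move violates stability. Conversely, let $f'$ violate the stability of $f$, and let $S$ be an alternative to which someone moves. If only the agents who move to $S$ do so, then community $S$ is at least as large as under $f'$. By monotonicity they all gain.
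\qed\end{proof}

\subsubsection*{Protocols}
A \emph{center} questions the agents and announces an assignment. Formally, a deterministic \emph{protocol} is a binary tree. Each internal node puts an arbitrary yes/no question to one agent about her own order, and each leaf carries an output. The \emph{cost} is the depth of the tree. If two profiles reach the same leaf, then so does every profile in which each agent has one of her two orders; this is the \emph{rectangle property}~\cite{kushilevitz}.

A randomized protocol is a distribution over deterministic ones, and its cost is the largest of their costs. It is \emph{safe} if, for every profile and every outcome of the random choices, it either returns a stable assignment or gives up.

In a \emph{round}, all agents simultaneously send a \emph{ballot}, a prefix-free encoded message. A ballot may depend on the sender's order, on random choices and on earlier rounds. With two alternatives $S$ and $S'$, an agent's \emph{threshold against $(S,k)$} is the least $k'$ such that she prefers $(S',k')$ to $(S,k)$, or $n+1$ if there is none.

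\begin{example}\label{ex:slow}
The procedure of~\cite{forking} starts with everyone at $A$. In each round it asks the agents still at $A$ for their thresholds against their present pair, and makes a profitable move to $B$. Suppose that $v_i$ ranks $(A,k)$ above all pairs with $B$ if $k>i$, and below all of them if $k\le i$. When $v_1,\dots,v_a$ remain at $A$, only $v_a$ is willing to leave. The procedure takes $n$ rounds and collects $n(n+1)/2$ answers.
\end{example}

\section{Stability from Partial Reports}\label{sec:partial}

We first express stability through counting conditions, and then ask which reports allow the center to establish them.

\subsection{Stable Sizes}

A \emph{comparison} is a pair of integers $(x,y)$ with $0\le x<y\le n$, and its \emph{span} is $y-x$. Let
\[
P(x,y)=\{v\in V:(B,y)\pref_v(A,n-x)\}.
\]
To interpret this, suppose that $x$ agents are settled at $B$ and $n-y$ at $A$, and that the remaining $y-x$ must choose a side together. A member of this bloc favors $B$ exactly if she is in $P(x,y)$. We order comparisons coordinatewise. By monotonicity, $(x,y)\le(x',y')$ implies $P(x,y)\subseteq P(x',y')$.

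\begin{definition}[Tipping point]
The \emph{tipping point} $d(v)$ of agent $v$ is the least $y\in[n]$ with $v\in P(y-1,y)$, or $n+1$ if there is none. For $0\le y\le n$ let $D(y)=\{v:d(v)\le y\}$ and $g(y)=|D(y)|$.
\end{definition}

Thus $g$ is nondecreasing, $D(0)=\emptyset$, and $D(y)=P(y-1,y)$ for $y\in[n]$. For every comparison,
\begin{equation}\label{eq:sandwich}
D(x+1)\subseteq P(x,y)\subseteq D(y).
\end{equation}

\begin{lemma}\label{lem:sizes}
There is a stable assignment with exactly $z$ agents at $B$ if and only if
\begin{align}
|P(z,y)|&<y \quad\text{for all } y \text{ with } z<y\le n, \label{eq:up}\\
|P(w,z)|&>w \quad\text{for all } w \text{ with } 0\le w<z. \label{eq:down}
\end{align}
In that case its community $B$ is $D(z)$.
\end{lemma}
\begin{proof}
Suppose that a stable assignment has $z$ agents at $B$. No single agent wants to move, so those at $B$ are in $D(z)$ and those at $A$ are outside $D(z+1)$. Hence community $B$ is $D(z)$, and $g(z)=z$.

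Conditions \eqref{eq:up} and \eqref{eq:down} also imply $g(z)=z$. Taking $w=z-1$ gives $g(z)\ge z$, and taking $y=z+1$ gives $g(z)\le z$. These two inequalities hold trivially if $z=0$ and if $z=n$, respectively.

So assume that $g(z)=z$, and put exactly $D(z)$ at $B$. For $y>z$ we have $D(z)\subseteq P(z,y)$ by \eqref{eq:sandwich}. Hence exactly $|P(z,y)|-z$ agents at $A$ prefer $(B,y)$, and a profitable move of $y-z$ agents to $B$ exists if and only if $|P(z,y)|\ge y$. For $w<z$ we have $P(w,z)\subseteq D(z)$. Hence exactly $z-|P(w,z)|$ agents at $B$ prefer $(A,n-w)$, and a profitable move of $z-w$ agents to $A$ exists if and only if $|P(w,z)|\le w$. Now apply Observation~\ref{obs:move}.
\qed\end{proof}

\subsection{Sufficient Reports}

Suppose that for each agent $v$ there is a set $Q_v$ of comparisons $(x,y)$ for which the center knows whether $v\in P(x,y)$. We assume that the center knows all tipping points, so that $Q_v$ contains every comparison of span one. Define
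\begin{align*}
P^-(x,y)&=\{v: v\in P(x',y')\text{ for some }(x',y')\in Q_v\text{ with }(x',y')\le(x,y)\},\\
P^+(x,y)&=\{v: v\in P(x',y')\text{ for all }(x',y')\in Q_v\text{ with }(x',y')\ge(x,y)\}.
\end{align*}
These are the agents who certainly favor $B$ and those who may do so. The center can compute both sets, and
\begin{equation}\label{eq:known}
D(x+1)\subseteq P^-(x,y)\subseteq P(x,y)\subseteq P^+(x,y)\subseteq D(y).
\end{equation}

Algorithm~\ref{alg:center} lets community $B$ grow, as in~\cite{forking}, but resolves every doubt in favor of $B$. No group will then want to leave $A$. The danger is that the algorithm overshoots, so that a group wants to return. The next definition identifies the information needed to exclude this.

\begin{algorithm}[t]
\caption{Stable Assignment from Partial Reports}\label{alg:center}
\begin{algorithmic}
\STATE $z\gets 0$
\WHILE{some $y$ with $z<y\le n$ satisfies $|P^+(z,y)|\ge y$}
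  \STATE choose such a $y$ and set $z\gets g(y)$
\ENDWHILE
\STATE return the assignment with $D(z)$ at $B$ and everyone else at $A$
\end{algorithmic}
\end{algorithm}

\begin{definition}[Sufficient reports]\label{def:sufficient}
A comparison $(w,y)$ is \emph{contested} if $g(w+1)\le w$ and $g(y)\ge y$. Its \emph{electorate} is $D(y)\setminus D(w+1)$, and its \emph{box} is the set of comparisons
\[
\{(x',y'): g(w+1)\le x'\le w,\ \ y\le y'\le g(y)\}.
\]
A member $v$ of the electorate is \emph{silent} if $Q_v$ is disjoint from the box. The reports are \emph{sufficient} if every contested comparison $(w,y)$ has fewer than $y-w$ silent agents.
\end{definition}

Given the tipping points, sufficiency depends only on the sets $Q_v$. It does not depend on which side the agents favor in those comparisons. This is what allows all remaining questions to be asked at once.

\begin{lemma}\label{lem:key}
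If the reports are sufficient, then Algorithm~\ref{alg:center} returns a stable assignment.
\end{lemma}
\begin{proof}
In each iteration $g(y)\ge|P^+(z,y)|\ge y>z$ by \eqref{eq:known}. So $z$ increases, and there are at most $n$ iterations. From now on, $z$ denotes the final value. The stopping rule and \eqref{eq:known} give \eqref{eq:up}. To obtain \eqref{eq:down}, suppose for a contradiction that $|P^-(w,z)|\le w$ for some $w<z$. Then $g(w+1)\le w$ by \eqref{eq:known}.

Consider the iteration in which the variable passes from a value $x\le w$ to a value $g(y)>w$. In this iteration $|P^+(x,y)|\ge y$ and $y\le g(y)\le z$. Since $g(y)>g(w+1)$, we have $y>w+1$. Thus $(w,y)$ is contested.

We also have $x\le g(w+1)$. This is clear if $x=0$. Otherwise $x=g(y_0)$ for the value $y_0$ chosen in the preceding iteration, and $y_0\le g(y_0)=x\le w$ gives $g(y_0)\le g(w+1)$. Consequently, every $(x',y')$ in the box of $(w,y)$ satisfies
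\[
(x,y)\le(x',y')\le(w,z).
\]

The set $P^+(x,y)\setminus P^-(w,z)$ has at least $y-w$ members, and by \eqref{eq:known} it lies in the electorate of $(w,y)$. Let $v$ be one of its members, and suppose that some $(x',y')$ in the box belongs to $Q_v$. From $v\in P^+(x,y)$ we get $v\in P(x',y')$, and hence $v\in P^-(w,z)$, which is false. So all these agents are silent, contradicting sufficiency. Therefore \eqref{eq:down} holds, and Lemma~\ref{lem:sizes} applies.
\qed\end{proof}

\section{Two Questions per Agent}\label{sec:two}

\subsection{Two Rounds}

Algorithm~\ref{alg:two} is the protocol described in the introduction. If $v_1,\dots,v_{r-1}$ are at $B$ and $v_{r+1},\dots,v_n$ are at $A$, then $v_r$ has the choice between $(B,r)$ and $(A,n-r+1)$. Her tipping point tells the center which of the two she prefers, and it asks for her threshold against that pair.

\begin{algorithm}[t]
\caption{Two-Round Elicitation}\label{alg:two}
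\begin{algorithmic}
\STATE \textbf{Round 1.} Ask every agent for her tipping point
\STATE Renumber the agents so that $d(v_1)\le\dots\le d(v_n)$
\STATE \textbf{Round 2.} Ask every agent $v_r$ for her threshold
\STATE \qquad against $(B,r)$ if $d(v_r)\le r$, and against $(A,n-r+1)$ otherwise
\STATE Run Algorithm~\ref{alg:center}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
For two alternatives, Algorithm~\ref{alg:two} finds a stable assignment for every monotonic profile. It uses two rounds, ballots of $\lceil\log_2(n+1)\rceil$ bits, and polynomial time.
\end{theorem}
\begin{proof}
Each answer lies in $[n+1]$, and the running time is clearly polynomial. We claim that we may take $Q_{v_r}$ to consist of the comparisons of span one together with
\[
\{(x,r):0\le x<r\}\ \cup\ \{(r-1,y):r\le y\le n\}.
\]
If $d(v_r)\le r$, her threshold against $(B,r)$ decides the first family, and $v_r\in P(r-1,y)$ for all $y\ge r$ by \eqref{eq:sandwich}. If $d(v_r)>r$, her threshold against $(A,n-r+1)$ decides the second family, and $v_r\notin P(x,r)$ for all $x<r$ by \eqref{eq:sandwich}. This proves the claim.

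Let $(w,y)$ be contested. As the agents are sorted, its electorate consists of the $v_r$ with $g(w+1)<r\le g(y)$. If such an $r$ is at most $w+1$, then $(r-1,y)$ lies both in the box and in $Q_{v_r}$. If it is at least $y$, then $(w,r)$ does. So every silent agent has $w+1<r<y$, and there are fewer than $y-w$ of them. The reports are sufficient, and Lemma~\ref{lem:key} applies.
\qed\end{proof}

Both answers can be found by binary search. So $2\lceil\log_2(n+1)\rceil$ questions per agent also suffice if the center may only ask, adaptively, which of two pairs an agent prefers.

\begin{example}\label{ex:four}
Let $n=4$, and let all agents rank pairs by size first, breaking ties between $(A,k)$ and $(B,k)$ as they like. Every tipping point is $3$, so only the two assignments without a fork can be stable. In the second round the center learns whether $v_1$ and $v_4$ prefer $(A,4)$ or $(B,4)$. If either prefers $(A,4)$, it puts everyone at $A$, and otherwise it puts everyone at $B$. It never learns the first choices of $v_2$ and $v_3$.
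\end{example}

\subsection{Optimality}

Further rounds can save at most about half of the communication. The proof is a fooling set argument~\cite{kushilevitz}.

\begin{theorem}\label{thm:nlogn}
For two alternatives, every safe protocol that gives up with probability at most $1/2$ on each profile has cost at least $\log_2(n!)-1=n\log_2 n-O(n)$.
\end{theorem}
\begin{proof}
For $t\in[n]$, an agent of \emph{type $t$} ranks $(B,k)$ above all pairs with $A$ if $k>t$, and below all of them if $k\le t$. She belongs to $P(x,y)$ if and only if $t<y$. For a permutation $\pi$ of $[n]$, let $V_\pi$ be the profile in which $v_i$ has type $\pi(i)$. In this profile $|P(x,y)|=y-1$ for all comparisons. Every $z\ge1$ violates \eqref{eq:down} with $w=z-1$, so the only stable assignment has everyone at $A$.

By averaging, we can fix the random choices so that the protocol returns an assignment on at least $n!/2$ of these profiles. Suppose that two of them, $V_\pi$ and $V_{\pi'}$, reach the same leaf. By the rectangle property, so does the profile in which $v_i$ has type $\min(\pi(i),\pi'(i))$. For some $y\in[n]$, the $(y-1)$-element sets $\{i:\pi(i)<y\}$ and $\{i:\pi'(i)<y\}$ differ. In the mixed profile we then have $|P(0,y)|\ge y$, so putting everyone at $A$ is unstable. This contradicts safety. Hence the tree has at least $n!/2$ leaves.
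\qed\end{proof}

\subsection{Uniqueness}

Let $R_A$ be the rule of~\cite{forking}, which starts with everyone at $A$ and makes profitable moves to $B$ while there are any. Let $R_B$ be its mirror image. Both rules return stable assignments, and they agree if and only if the stable assignment is unique~\cite[Theorems~1 and~2]{forking}. Uniqueness matters because it is the condition under which Abramowitz et al.\ obtain strategyproofness.

Algorithm~\ref{alg:two} need not agree with $R_A$. It does not in Example~\ref{ex:four} if $v_2$ alone prefers $(A,4)$ to $(B,4)$. However, we can recover $R_A$ with the same number of questions by asking the second ones in sequence.

\begin{proposition}\label{prop:extreme}
For two alternatives, the outcome of $R_A$ can be computed from the tipping points and one adaptively chosen threshold per agent. One more threshold per agent decides whether the stable assignment is unique.
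\end{proposition}
\begin{proof}
Identify an assignment with its community $B$. Call it \emph{reachable} if it arises from $\emptyset$ by profitable moves to $B$, and \emph{closed} if it admits no such move. Every reachable set lies inside every closed set $Z$. Indeed, let $X\subseteq Z$ and let $T$ be a profitable move to $B$ from $X$. If $T\setminus Z$ were nonempty, it would be a profitable move from $Z$, because $|Z\cup T|\ge|X\cup T|$ and $n-|Z|\le n-|X|$. So only one set is both reachable and closed, and $R_A$ returns it.

Sort the agents by tipping point and set $x=0$. For $r=1,\dots,n$, ask $v_r$ for her threshold against $(A,n-x)$. Then test whether some subset of $\{v_{x+1},\dots,v_r\}$ is a profitable move from $\{v_1,\dots,v_x\}$, and if so, set $x=r$. All of $v_{x+1},\dots,v_r$ were asked about the current $x$. The test therefore just asks whether, for some $y>x$, at least $y-x$ of their answers are at most $y$.

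We show that $\{v_1,\dots,v_x\}$ stays reachable. Let $T$ be a move found at step $r$. It contains $v_r$, since otherwise a move would have been found one step earlier. After $T$ has moved, community $B$ has size $y=x+|T|$, and $v_r\in P(x,y)\subseteq D(y)$. By the sorting, all of $v_{x+1},\dots,v_r$ have tipping point at most $y$. Those still at $A$ can therefore move profitably one at a time, so $\{v_1,\dots,v_r\}$ is reachable.

The final set is closed, because either $x=n$ or the last test failed. It is thus the outcome of $R_A$. Exchanging $A$ and $B$ turns $d(v)$ into $n+2-d(v)$, so one further threshold per agent gives $R_B$.
\qed\end{proof}

\section{A Single Round}\label{sec:one}

Can the second round be avoided by a cleverer ballot? If ballots are deterministic, then nothing improves on collecting the entire rankings, which takes $2n^2$ bits, by more than a constant factor.

\begin{theorem}\label{thm:onedet}
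For two alternatives, every deterministic one-round protocol that always returns a stable assignment has cost at least $n^2/4$.
\end{theorem}
\begin{proof}
Call an agent \emph{vague} on $(x,y)$ if she sends the same ballot for two orders, one of which puts her in $P(x,y)$ and one of which does not. We claim that fewer than $y-x$ agents are vague on $(x,y)$.

Otherwise, choose $y-x$ vague agents. Let $x$ of the others prefer $(B,1)$ to $(A,n)$, and let the remaining $n-y$ prefer $(A,1)$ to $(B,n)$. The number $z$ of agents at $B$ in a stable assignment then satisfies $x\le z\le y$. If all chosen agents have their first order, then $|P(x,y)|=y$, and \eqref{eq:up} rules out every $z$ with $x\le z<y$. If they all have their second order, then $|P(x,y)|=x$, and \eqref{eq:down} rules out every $z$ with $x<z\le y$. The two profiles produce the same ballots but share no stable assignment. This proves the claim.

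For $0\le j<\lceil n/2\rceil$, the comparison $(j,n-j)$ is between $(B,n-j)$ and $(A,n-j)$. By the claim, at least $2j+1$ agents are not vague on it. Let $c_v$ be the number of these comparisons on which $v$ is not vague. Orders that rank by size first realize every combination of outcomes on them. So $v$ has at least $2^{c_v}$ different ballots, and one of these has at least $c_v$ bits. On the profile in which everyone sends her longest ballot, the cost is at least
\[
\sum_{v\in V}c_v\ \ge\ \sum_{j=0}^{\lceil n/2\rceil-1}(2j+1)\ =\ \lceil n/2\rceil^2 ,
\]
as required.
\qed\end{proof}

In this proof, a single member of a bloc of $\ell$ agents could settle the matter, but the protocol does not know in advance who will be in the bloc. This suggests that every agent should report on blocs of size $\ell$ with probability about $1/\ell$. The same harmonic distribution serves all distance scales at once in Kleinberg's small-world networks~\cite{kleinberg}.

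\begin{theorem}\label{thm:onerand}
For two alternatives and $n\ge2$, there is a safe one-round protocol with ballots of $O(\log^3 n)$ bits that gives up with probability at most $1/n$ on every profile. All agents follow the same instructions and use only private randomness.
\end{theorem}
\begin{proof}
Let $c=\lceil10\ln n\rceil$ and $M=6c(1+\ln n)$. Agent $v$ forms a set $\Lambda_v\subseteq[n]$ by including each $\ell$ independently with probability $1-(1-1/\ell)^c$. In particular, $1\in\Lambda_v$. If $|\Lambda_v|\ge M$, she sends a failure symbol. Otherwise she sends each $\ell\in\Lambda_v$, together with the least $y$ for which $v\in P(y-\ell,y)$, or $n+1$ if there is none. This takes $O(\log^3n)$ bits, and it decides all comparisons whose span is in $\Lambda_v$. Let these comparisons form $Q_v$.

The center gives up if it receives a failure symbol or if the reports are not sufficient, which it can check. Otherwise it runs Algorithm~\ref{alg:center}. By Lemma~\ref{lem:key} the protocol is safe.

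We have $\mathbb{E}|\Lambda_v|\le\sum_{\ell}c/\ell\le M/6$. A sum of independent indicator variables with mean at most $M/6$ reaches $M$ with probability at most $2^{-M}$~\cite[Theorem~4.4]{mitzenmacher}. So a failure symbol is sent with probability at most $n2^{-M}\le n^{-2}$.

Now fix a contested comparison $(w,y)$. Its electorate and its box depend only on the profile. Put $k=y-w$ and $h=g(y)-g(w+1)\ge k$. The electorate has $h$ members, and the box contains a comparison of every span from $k$ to $h$. So a member $v$ is silent only if $\Lambda_v$ misses $\{k,\dots,h\}$. These events are independent, and each has probability
\[
\prod_{\ell=k}^{h}\Bigl(1-\frac1\ell\Bigr)^{c}=\Bigl(\frac{k-1}{h}\Bigr)^{c}\le \exp(-cq/h),\qquad\text{where } q=h-k+1 .
\]
Let $\mu=\min(k,q)\ge1$. Since $k+q>h$, we have $kq/h\ge\mu/2$. Also, $\binom hk=\binom h{q-1}\le n^\mu$. The probability that at least $k$ of the events occur is therefore at most
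\[
\binom hk\exp(-ckq/h)\le\bigl(n\exp(-c/2)\bigr)^{\mu}\le n^{-4}.
\]
There are at most $n^2$ comparisons, so the center gives up with probability at most $2n^{-2}\le1/n$.
\qed\end{proof}

\section{Elicitation with More than Two Alternatives}\label{sec:three}

With three alternatives a stable assignment need not exist~\cite{forking}. Checking a proposed assignment remains cheap. By Observation~\ref{obs:move}, it is enough that each agent names, for each other alternative, the least size at which she would move there. For fixed $m$ this takes $O(n\log n)$ bits. Finding the assignment is a different matter.

\begin{theorem}\label{thm:three}
Fix $m\ge3$. Suppose that a randomized protocol returns the stable assignment with probability at least $2/3$ on every monotonic profile that has exactly one. Then its cost is $\Omega(n^2)$. The same bound holds for deciding, with probability at least $2/3$, whether a stable assignment exists. Both tasks can be solved with $O(n^2)$ bits.
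\end{theorem}

We first build profiles in which the candidates for stability are the vertices of a piece of the hexagonal lattice, and each edge is directed by a separate private decision of one agent. We then encode set disjointness in these directions.

\subsection{A Lattice of Assignments}

Let $n\ge27$ and write $n=24L+3+r$ with $0\le r<24$. Put $K=4L$ and $N=2K+1$, so that $n=3N+r$. Choose three alternatives $S_1,S_2,S_3$, with indices taken modulo $3$.

We let $r$ agents rank all pairs with $S_1$ first. They are at $S_1$ in every stable assignment and never gain by leaving it. We keep them there and do not count them: below, $(S_1,k)$ denotes a community of actual size $k+r$.

The other agents are $v_{i,j}$, for $i\in\{1,2,3\}$ and $-K\le j\le K$. Agent $v_{i,j}$ gives
\[
\text{score } k \text{ to } (S_i,k)\qquad\text{and}\qquad\text{score } k+3j \text{ to } (S_{i+1},k).
\]
She ranks these pairs by decreasing score, followed by all remaining pairs in a fixed monotonic order. A tie involves one pair with $S_i$ and one with $S_{i+1}$. Each tie can be broken either way, independently of the others, and the resulting order is always monotonic.

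For $z\in Z=\{-K,\dots,K+1\}^3$, let $f_z$ put $v_{i,j}$ at $S_i$ if $j<z_i$, and at $S_{i+1}$ otherwise. Write $\sigma(z)=z_1+z_2+z_3$. The size $s_i(z)$ of community $S_i$ satisfies
\begin{equation}\label{eq:sizes}
s_i(z)=N+z_i-z_{i-1},\qquad s_i(z)-s_{i+1}(z)=3z_i-\sigma(z).
\end{equation}

Let $e_1,e_2,e_3$ be the unit vectors. The graph $H$ has as vertices the points $z\in Z$ with $\sigma(z)\in\{1,2\}$. A vertex $u$ with $\sigma(u)=2$ is joined to $u-e_i$ whenever the latter lies in $Z$, and we denote this edge by $\langle u,i\rangle$. The assignments at its two ends differ only in the agent $v_{i,u_i-1}$, whom we call its \emph{owner}. She receives
\begin{equation}\label{eq:tie}
(S_i,s_i(u))\ \text{ at } u\qquad\text{and}\qquad (S_{i+1},s_{i+1}(u)+1)\ \text{ at } u-e_i.
\end{equation}
By \eqref{eq:sizes} these two pairs have equal scores. Different edges with the same owner give different ties, because $u$ is determined by $u_i$, $s_i(u)$ and $\sigma(u)=2$. Hence every orientation of $H$ defines a profile: the owner of each edge prefers the end to which it points, and all other ties are broken in a fixed way. A \emph{sink} is a vertex with no outgoing edge.

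\begin{lemma}\label{lem:sink}
For every orientation of $H$, each stable assignment of the resulting profile is $f_z$ for some sink $z$.
\end{lemma}
\begin{proof}
Consider a stable assignment with community sizes $s_1,s_2,s_3$. Each $v_{i,j}$ is at $S_i$ or $S_{i+1}$, since otherwise she would move alone. For the same reason,
\[
s_i-s_{i+1}\ge 3j+1\ \text{ if she is at } S_i,\qquad s_i-s_{i+1}\le 3j-1\ \text{ if she is at } S_{i+1}.
\]
So, for fixed $i$, the agents $v_{i,j}$ at $S_i$ have smaller indices $j$ than those at $S_{i+1}$. The assignment is therefore $f_z$ for some $z\in Z$.

If $\sigma(z)\ge3$, choose $i$ with $z_i\ge1$. By \eqref{eq:sizes}, agent $v_{i,z_i-1}$ violates the first inequality. If $\sigma(z)\le0$, choose $i$ with $z_i\le0$. Then $v_{i,z_i}$ violates the second. So $z$ is a vertex of $H$. It is a sink, because the owner of an outgoing edge would move.
\qed\end{proof}

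A sink may still be upset by a group. The next lemma shows that only groups of two need attention.

\begin{lemma}\label{lem:stable}
Let $u\in Z$ satisfy $\sigma(u)=2$ and $-K<u_i\le K$ for all $i$, and put $u^i=u+e_i-e_{i-1}$. Suppose that for each $i$,
\begin{itemize}
\item[(a)] the edge $\langle u,i\rangle$ points to $u$, and
\item[(b)] the edge $\langle u^i,i\rangle$ points away from $u^i$.
\end{itemize}
Then $f_u$ is stable.
\end{lemma}
\begin{proof}
Write $s_i=s_i(u)$. Nobody gains by moving outside $\{S_1,S_2,S_3\}$, so consider a profitable move of $t\ge1$ agents to $S_i$. There are two kinds of possible participants.
\begin{itemize}
\item An agent $v_{i,j}$ with $j\ge u_i$ gains only if $s_i+t\ge s_{i+1}+3j$. By \eqref{eq:sizes} this means $3(j-u_i)\le t-2$, which holds for at most $\lfloor(t+1)/3\rfloor$ such agents.
\item An agent $v_{i-1,j}$ with $j<u_{i-1}$ gains only if $s_i+t+3j\ge s_{i-1}$. This means $3(u_{i-1}-j)\le t+2$, which holds for at most $\lfloor(t+2)/3\rfloor$ such agents.
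\end{itemize}
The two bounds add up to $t-\lfloor t/3\rfloor$, so $t\le2$.

If $t=1$, the mover is the owner of $\langle u,i-1\rangle$, who prefers to stay by (a). If $t=2$, one of the movers is $v_{i,u_i}$, who would exchange $(S_{i+1},s_{i+1})$ for $(S_i,s_i+2)$. She owns $\langle u^i,i\rangle$. Since $s_i(u^i)=s_i+2$ and $s_{i+1}(u^i)=s_{i+1}-1$, these are exactly the two pairs that \eqref{eq:tie} attaches to this edge. By (b) she prefers to stay.
\qed\end{proof}

\subsection{The Reduction}

We use the following theorem of Kalyanasundaram and Schnitger~\cite{ks} and Razborov~\cite{razborov}. Suppose that Alice and Bob hold subsets $X$ and $Y$ of a set $U$, with the promise that $|X\cap Y|\le1$. Every protocol that decides whether $X\cap Y=\emptyset$ with probability at least $2/3$ exchanges $\Omega(|U|)$ bits, even with shared randomness.

\begin{proof}[of Theorem~\ref{thm:three}]
For the upper bound, the agents report their entire orders. We turn to the lower bound.

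\smallskip\noindent\emph{An orientation without sinks.}
Let $\langle u,i\rangle$ point to $u$ if $u_i\le0$, and away from $u$ if $u_i\ge2$. The six vertices of $H$ in $\{0,1\}^3$ form a cycle, all of whose edges have $u_i=1$. Direct it cyclically, and direct the other edges with $u_i=1$ in any fixed way. Outside $\{0,1\}^3$, a vertex with $\sigma=2$ has a coordinate that is at least $2$, and a vertex with $\sigma=1$ has a coordinate that is at most $-1$. In both cases the edge that changes this coordinate is outgoing. So there is no sink.

\smallskip\noindent\emph{Encoding the sets.}
Let
\[
U=\{(2\alpha,\ 2\beta,\ 2-2\alpha-2\beta):\alpha,\beta\in[L]\}.
\]
This set has $L^2=\Omega(n^2)$ elements. Each $u\in U$ has $\sigma(u)=2$, even coordinates, $2\le u_1,u_2\le K$ and $-K<u_3\le-2$. Given $X,Y\subseteq U$, reverse the following edges.
\begin{itemize}
\item For $u\in X$, reverse $\langle u,1\rangle$, so that it points to $u$.
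\item For $u\in Y$, reverse the directed path $u\to u-e_2\to u^3$. Here $u^3=u+e_3-e_2$, and the two edges of the path are $\langle u,2\rangle$ and $\langle u^3,3\rangle$.
\end{itemize}
We claim that the stable assignments of the resulting profile are exactly the $f_u$ with $u\in X\cap Y$.

Only the vertices in $U$ and the vertices $u-e_2$ with $u\in Y$ can lose an outgoing edge. The latter gain one, to $u$. A vertex $u\in U$ keeps the outgoing edge $\langle u,1\rangle$ if $u\notin X$, and keeps $\langle u,2\rangle$ if $u\notin Y$. So all sinks lie in $X\cap Y$, and Lemma~\ref{lem:sink} gives one half of the claim.

Conversely, let $u\in X\cap Y$. The edges $\langle u,1\rangle$ and $\langle u,2\rangle$ now point to $u$. The edge $\langle u,3\rangle$ pointed to $u$ from the start. It has not been reversed, since every reversed edge $\langle u',3\rangle$ has $u'_2$ odd. This gives condition (a) of Lemma~\ref{lem:stable}. For $i\in\{1,2\}$, the $i$th coordinate of $u^i$ is odd and at least $3$. So $\langle u^i,i\rangle$ pointed away from $u^i$ from the start, and it has not been reversed because $u^i\notin U$. Finally, $\langle u^3,3\rangle$ points away from $u^3$ because $u\in Y$. This gives (b), so $f_u$ is stable and the claim is proved.

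\smallskip\noindent\emph{Simulation.}
The orders of the agents $v_{1,j}$ depend only on $X$, and all other orders depend only on $Y$. So Alice and Bob can simulate a protocol of cost $C$ by exchanging at most $C$ bits. A protocol that decides whether a stable assignment exists decides whether $X\cap Y=\emptyset$, and hence $C=\Omega(n^2)$.

Now take a protocol that finds the stable assignment when there is exactly one, and let $|X\cap Y|\le1$. Alice and Bob run it. They declare that the sets intersect if the output is $f_u$ for some $u\in X\cap Y$, which they check with two more bits. They are always right if the sets are disjoint, and they are right with probability at least $2/3$ otherwise. Hence $C+2=\Omega(n^2)$.
\qed\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

A community that faces two alternatives can find a stable assignment by voting twice, with one number on each ballot, whatever monotonic preferences its members have. A single deterministic vote requires a constant fraction of the information in the full rankings in the worst case. So does any procedure for a fixed larger number of alternatives.

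Several questions remain.
(1)~Theorems~\ref{thm:two} and~\ref{thm:nlogn} differ by a factor of about two, and the lower bound does not cover protocols that occasionally return an unstable assignment.
(2)~For safe one-round protocols, the best ballot length lies between $\Omega(\log n)$ and $O(\log^3n)$.
(3)~Proposition~\ref{prop:extreme} questions the agents in sequence, and we do not know how many rounds of short ballots are needed to compute $R_A$.
(4)~Theorem~\ref{thm:three} concerns exact stability and fixed $m$. The cost of approximate stability and the dependence on $m$ are open.

\end{document}
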